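# Transformers Provably Learn Sparse Parity with a Constant Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse parity is a standard problem for measuring how many parameters a network needs to discover hidden features. Han and Ghoshdastidar proved that a two-head Transformer learns sparse XOR on $d$ bits with $O(\log^4 d)$ trainable parameters, and left larger supports and better sample bounds open. We show that the number of parameters need not grow with $d$. With the same attention heads, random embeddings and squared loss, plain stochastic gradient descent learns $k$-sparse parity for every fixed $k$, using $O_k(1)$ trainable parameters and $O_k(d^k\log d)$ samples. The loss converges to zero on every input. We also determine when one gradient step suffices for XOR: there is a sharp threshold at embedding dimension $2\log_2 d$, and $O(d^2\log^2 d)$ samples suffice just above it. Finally, with the hinge loss and injected noise, $2k$ parameters suffice for all $k$ and $d$, which is the minimum for this model.

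## 1 Introduction

In sparse parity learning, the input $x$ is uniform on $\{\pm1\}^d$ and the label is $y=-\prod_{i\in S}x_i$, where $S$ is an unknown set of size $k$. The case $k=2$ is sparse XOR. No proper subset of the relevant bits carries information about the label, so a network has to find them jointly. We ask how many trainable parameters gradient descent needs for this.

Feed-forward neural networks (FFNNs) provably learn sparse parities in several settings (Daniely and Malach, 2020; Barak et al., 2022; Glasgow, 2024; Kou et al., 2024). Their dense first layer, however, already contains $\Omega(d)$ weights.

Attention avoids this cost, because one query vector scores all positions. Han and Ghoshdastidar (2025) proved that a two-head Transformer with random positional embeddings of dimension $m\ge\log^4d$ learns sparse XOR in one gradient step, from the population loss or from $md^4$ samples. Their proof needs all $d$ embeddings to be nearly orthogonal, which forces $m=\Omega(\log d)$. It also separates the two heads by giving them opposite initial queries, which does not extend directly to $k>2$.

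We remove both restrictions.

**Theorem 1 (Main Result, Informal Version of Theorem 2).** *For every fixed $k$, a single-layer, $k$-head Transformer whose number of trainable parameters is **independent of $d$** learns $k$-sparse parity by stochastic gradient descent (SGD) on the squared loss. With probability at least $0.99$, after $O(d^k\log d)$ samples its loss is at most $d^{1-k}$ on every input, and the loss then converges to zero.*

Our analysis has four consequences. First, learning does not require nearly orthogonal embeddings (Section 3.1). Second, a logarithmic dimension is exactly what one-step learning of XOR requires in this model (Section 3.2). Third, a different loss and some injected noise reduce the parameter count to $2k$ (Section 3.3). Fourth, the sample bound for XOR drops from quartic to nearly quadratic (Section 3.4).

| Result | Support size | Trainable parameters | Steps | Samples |
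|---|---|---|---|---|
| Han and Ghoshdastidar (2025) | $2$ | $O(\log^4d)$ | $1$ | $O(d^4\log^4d)$ |
| Theorem 3 | $2$ | $O(\log d)$, sharp | $1$ | $O(d^2\log^2d)$ |
| **Theorem 2** | any fixed $k$ | $O_k(1)$ | $O_k(d^k\log d)$ | $O_k(d^k\log d)$ |
| Theorem 4 (hinge loss, noise) | any $k$ | $2k$ | $d^{O(k)}$ | $d^{O(k)}$ |

## 2 Preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the $L^2$ norm under uniform $x$. After relabeling positions, $S=[k]$.

### 2.1 Model Architecture

We use the model of Han and Ghoshdastidar (2025), with $k$ heads. Position $j$ has a frozen unit embedding $v_j\in\mathbb R^m$. The trainable parameters are the queries $\Theta=(\theta_1,\dots,\theta_k)\in\mathbb R^{km}$. Define

$$
\gamma_j(\theta)=\frac{e^{\langle\theta,v_j\rangle}}{\sum_{i\in[d]}e^{\langle\theta,v_i\rangle}},\qquad \gamma_{hj}=\gamma_j(\theta_h),\qquad g_h(x)=\sum_j\gamma_{hj}x_j,\qquad f(x)=-\prod_{h=1}^kg_h(x).
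$$

### 2.2 Training and Initialization

The instance loss is $\ell(x)=(y-f(x))^2$, and the population loss is $\mathcal L=\mathbb E\,\ell(x)$. Training uses a constant learning rate:

$$\Theta^{(t+1)}=\Theta^{(t)}-\eta G^{(t)}.$$

Here $G^{(t)}$ is the average of $\nabla\ell$ over $n$ fresh samples. We allow $n=1$, and also $n=\infty$, which means population gradient descent.

Except in Theorem 4, the embeddings and the initial queries are independent and uniform on $\mathbb S^{m-1}$. For $k=2$, our proofs also cover the initialization $\theta_2=-\theta_1$ of the earlier work.

### 2.3 Decomposition of the Gradient

Let $F=\mathbb E[yf]$, $Q=\mathbb E[f^2]$ and $\rho=Q/F$, so that $\mathcal L=1-2F+Q$. Draw independent indices $J_h\sim\gamma_{h\cdot}$. Then $f(x)=-\mathbb E_J\prod_hx_{J_h}$, and

$$F=\sum_\pi\prod_h\gamma_{h\pi(h)}=\mathbb P(J\text{ is a permutation of }[k]),$$

where $\pi$ ranges over the permutations of $[k]$. This and Jensen's inequality give

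$$\max_x|f(x)-y|\le2(1-F),\qquad (1-F)^2\le\mathcal L.\tag{1}$$

Give $\pi$ the weight $\omega_\pi=F^{-1}\prod_h\gamma_{h\pi(h)}$, which is proportional to $\exp\sum_h\langle\theta_h,v_{\pi(h)}\rangle$. With $W_h=\prod_{l\ne h}g_l$, set

$$
a_h=\sum_\pi\omega_\pi v_{\pi(h)},\qquad \mu(\theta)=\sum_j\gamma_j(\theta)v_j,\qquad \mu_h=\mu(\theta_h),\qquad \nu_h=\frac1Q\sum_j\gamma_{hj}\,\mathbb E[x_jg_hW_h^2]\,v_j .
$$

Each is a convex combination of embeddings. Since $\nabla_{\theta_h}\gamma_{hj}=\gamma_{hj}(v_j-\mu_h)$, we have $\nabla_{\theta_h}F=F(a_h-\mu_h)$ and $\nabla_{\theta_h}Q=2Q(\nu_h-\mu_h)$. Therefore

$$-\nabla_{\theta_h}\mathcal L=2FD_h,\qquad D_h=a_h-(1-\rho)\mu_h-\rho\nu_h.\tag{2}$$

We write $a$ and $D$ for the stacked vectors in $\mathbb R^{km}$.

## 3 Main Result and Discussions

**Theorem 2 (Transformers Learn Sparse Parity in Constant Dimension).** *For every $k\ge2$ and $\delta\in(0,1)$ there is $m_0=m_0(k,\delta)$ with the following property. For each $m\ge m_0$ there are $c_m,C_m,d_0>0$, depending only on $k,\delta,m$, such that for all $d\ge d_0$, every support $S$, every batch size $n$ and every $0<\eta\le c_m/\log d$, with probability at least $1-\delta$,*

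$$\max_{x\in\{\pm1\}^d}\ell(x)\le d^{1-k}\qquad\text{at every step }t\ge C_md^k/\eta .$$

*On the same event, there is a bijection $\pi:[k]\to S$ such that $\gamma_{h\pi(h)}\to1$ for all $h$ and $\max_x\ell(x)\to0$ as $t\to\infty$.*

The proof is in Section 4.

### 3.1 The Parameter Count Need Not Grow with the Input Length

Taking $m=m_0$ gives $km_0$ trainable parameters for all large $d$. In this regime, each relevant embedding has irrelevant neighbors whose inner product with it tends to $1$ as $d$ grows. Our proof needs only the $k$ relevant embeddings to be nearly orthogonal. The irrelevant ones surround each target evenly, and their combined effect pushes a drifting query back toward its target direction.

### 3.2 One-Step Learning Has a Sharp Threshold

For a single step, we replace the condition $m\ge\log^4d$ by the exact threshold.

**Theorem 3 (Threshold for One Gradient Step, complete proof in Appendix E).** *Let $k=2$ and $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $\varepsilon$, such that for $2\le m\le\sqrt d$ and $m^2d^2\le n\le\infty$, the following holds after one step with probability at least $1-Cm^{-1/4}$.*

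1. *If $m\ge(2+\varepsilon)\log_2d$, then for every $\eta\ge m^{3/2}d^2$,*
$$\max_x\ell(x)\le C\exp\big(-c\eta\,m^{-3/4}d^{-2}\big).$$
2. *If $m\le(2-\varepsilon)\log_2d$, then $\mathcal L\ge1-Cd^{-c}$ for every $\eta\ge0$.*

With $\eta=m^2d^2$, the loss in part 1 is smaller than every inverse polynomial in $d$. By part 2, a single step does essentially no better than predicting zero in the dimensions of Theorem 2.

### 3.3 Two Parameters per Head Suffice with the Hinge Loss

Since $|f|\le1$, the hinge loss equals $1-yf$. Consider noisy SGD on this loss, started at $\Theta=0$:

$$\Theta\leftarrow\Theta+\eta\,\nabla_\Theta\big(yf(x)\big)+\sigma\xi.\tag{3}$$

Each step uses a fresh sample and an independent $\xi$, uniform on the sphere of radius $\sqrt{(k-1)m}$ in the subspace $\mathcal C=\{\xi:\sum_h\xi_h=0\}$.

**Theorem 4 (Learning with Arbitrary Distinct Embeddings, complete proof in Appendix F).** *There is an absolute constant $C$ with the following property. Let $2\le k\le d$, and let $v_1,\dots,v_d\in\mathbb R^m$ be unit vectors with pairwise distances at least $\Delta>0$. Let $\varepsilon,\delta\in(0,1)$, and set*

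$$\beta=\varepsilon\delta\Delta^2d^{-k}(2km)^{-C},\qquad \eta=\beta^8,\qquad\sigma=\beta^6.$$

*After $\lceil\beta^{-13}\rceil$ steps of (3), we have $\max_x|f(x)-y|\le\varepsilon$ with probability at least $1-\delta$.*

The sinusoidal embeddings $v_j=(\cos\frac{2\pi j}d,\sin\frac{2\pi j}d)$ have $\Delta\ge4/d$ and give $2k$ parameters. For $k<d$, this is the minimum in this model. With fewer than $k$ heads, the output has degree below $k$ and is orthogonal to $y$. With $m=1$, two positions share an embedding, so no support containing exactly one of them can be represented.

### 3.4 Learning with Finite Samples

**Corollary 5 (Sample Size).** *For fixed $k$ and $\delta$, $O(d^k\log d)$ samples suffice to learn $k$-sparse parity with $O(1)$ parameters. For XOR, $O(d^2\log^2d)$ samples suffice in one step with $O(\log d)$ parameters.*

*Proof.* Take $n=1$ and $\eta=c_m/\log d$ in Theorem 2. Take $m=\lceil3\log_2d\rceil$ and $n=\eta=m^2d^2$ in Theorem 3. ∎

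This answers the question of Han and Ghoshdastidar (2025) on improving their bound $md^4$. The FFNN bounds of Glasgow (2024) and Kou et al. (2024) use about a factor $d$ fewer samples, with $\Omega(d)$ parameters.

## 4 Proof of Main Theorem

**Conventions.** Here and in Appendices A–D, the constants $c,C>0$ depend only on $k$ and $\delta$, while $c_m,C_m>0$ may also depend on $m$. Their values may change between lines. We first take $m$ large, and then $d$ large in terms of $m$. The symbol $o(1)$ denotes a quantity whose deterministic bound vanishes in this order of limits. In particular, $C_m\eta=o(1)$.

Lemma 11 defines an event $\mathcal E$ on the embeddings that controls the softmax denominators near each target direction. Training then has three phases. In the first, the attention is still diffuse, but the weights $\omega_\pi$ concentrate on one permutation.

**Lemma 6 (Head Specialization, complete proof in Appendix B).** *With probability at least $1-5\delta$, the event $\mathcal E$ holds and, at a stopping time $T_1\le C_md^k/\eta$, some permutation $\pi$ satisfies*

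$$|\theta_h-m^{1/4}v_{\pi(h)}|\le C\log m\quad\text{for all }h.$$

Relabel the heads so that $\pi$ is the identity. Let $Y=\sum_h(1-\gamma_{hh})$ be the total misplaced attention. A union bound gives $1-F\le Y$. Set $\varepsilon_0=\sqrt\delta/(80k)$.

In the second phase, each query grows to norm of order $d^{2/(m-1)}$ and stays close to its target direction.

**Lemma 7 (Attention Dominance, complete proof in Appendix C).** *Fix embeddings in $\mathcal E$, and start from any point satisfying the conclusion of Lemma 6. With probability at least $1-\delta$, the iterates reach $Y<\varepsilon_0$ within $C_md^k/\eta$ steps.*

In the third phase, the loss decreases in expectation at every step.

**Lemma 8 (Convergence, complete proof in Appendix D).** *Fix embeddings in $\mathcal E$, and start from any point with $Y<\varepsilon_0$. With probability at least $1-2\delta$, we have $Y\to0$, and $\mathcal L\le C_md^{-k+4/(m-1)}$ at every step $t\ge d^k/\eta$.*

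Given the embeddings, the iterates form a Markov chain, so we can apply the three lemmas in succession. With probability at least $1-8\delta$, all steps $t\ge C_md^k/\eta$ then satisfy, by (1),

$$\max_x\ell(x)\le4\mathcal L\le C_md^{-k+4/(m-1)}\le d^{1-k}.$$

The last inequality holds for $m\ge6$ and large $d$. Also $\max_x\ell(x)\le4Y^2\to0$. Replacing $\delta$ by $\delta/8$ proves Theorem 2. ∎

## 5 Conclusion

Softmax attention learns sparse parity with a number of trainable parameters that does not depend on the input length. For XOR, logarithmic growth is needed when training is limited to one step, and the threshold in that case is $m=2\log_2d$.

**Limitations and Future Work.** Our proof does not give an explicit $m_0(k,\delta)$. The count $2k$ is proved only for the hinge loss with injected noise, and the exponents in Theorem 4 are not optimized. We prove no sample lower bounds. As in the earlier work, the output layer is fixed and we count trainable real parameters. Together these must still carry $\log_2\binom dk$ bits.

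## Appendix A. Helper Lemmas

**Lemma 9 (Moment Bounds).** *Let $\kappa=(2k-1)!!$.*

1. *For $s\le k$ linear forms $u_1,\dots,u_s$ with nonnegative coefficients, $\|u_1\cdots u_s\|\ge\|u_1\|\,\|u_2\cdots u_s\|$ and $\prod_l\|u_l\|^2\le\|\prod_lu_l\|^2\le\kappa\prod_l\|u_l\|^2$.*
2. *For every batch size, $|G|\le8\sqrt k$ and $\mathbb E|G|^2\le64kQ$.*
3. *If all $\gamma_{hj}\le b/d$, then $|\nu_h|\le\max_l|\mu(\theta_h+\theta_l)|+O_{k,b}(1/d)$.*

*Proof.* (1) Every monomial in $x$ has expectation $0$ or $1$. Dropping the cross terms of $u_1^2$ gives the first inequality, and iterating it gives the second. The third follows from Hölder's inequality and Khintchine's inequality $\mathbb Eu^{2s}\le(2s-1)!!\,\|u\|^{2s}$.

(2) We have $\nabla\ell=2(f-y)\nabla f$ and $\nabla_{\theta_h}f=-W_h\sum_j\gamma_{hj}x_j(v_j-\mu_h)$, whose norm is at most $2$. Since $\mathbb E[W_h^2x_ix_j]\ge0$,

$$\mathbb E|\nabla_{\theta_h}f|^2\le4\sum_{i,j}\gamma_{hi}\gamma_{hj}\mathbb E[W_h^2x_ix_j]=4Q.$$

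Use $|f-y|\le2$, and apply Jensen's inequality to the batch average.

(3) Expand $Q$ as the sum of $\prod_l\gamma_{lj_l}\gamma_{lj_l'}$ over the tuples $(j_1,j_1',\dots,j_k,j_k')$ in which every value occurs an even number of times. The expansion of $Q\nu_h$ has the extra factor $v_{j_h}$.

Now count each tuple once for every perfect matching of its $2k$ slots that pairs equal values. This affects only tuples with at most $k-1$ distinct values. It therefore changes both sums by $O_{k,b}(d^{-k-1})$, whereas $Q\ge d^{-k}$ by part 1. If a matching pairs the slot $j_h$ with a slot of head $l$, its contribution to $Q\nu_h$ is its contribution to $Q$ times $\mu(\theta_h+\theta_l)$. ∎

Let $V$ be uniform on $\mathbb S^{m-1}$. Define $p=(m-1)/2$ and the decreasing function

$$\zeta(\lambda)=(d-k)\,\mathbb Ee^{-\lambda(1-V_1)}.$$

**Lemma 10 (Spherical Integrals).** *Let $\lambda>0$.*

1. *The ratio $b(\lambda)=\mathbb E[V_1e^{\lambda V_1}]/\mathbb E[e^{\lambda V_1}]$ lies in $[0,\lambda/(p+\lambda)]$. Consequently, $1\le\mathbb Ee^{\lambda V_1}\le e^{\lambda^2/(2p)}$ and $\zeta(1.5\lambda)\le e^{-\min(\lambda,p)/5}\zeta(\lambda)$.*
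2. *The function $\lambda^p\zeta(\lambda)$ increases to a limit $\Lambda^p$, where $c_md\le\Lambda^p\le C_md$. Thus $\zeta(\lambda)\le(\Lambda/\lambda)^p$. Moreover, $\zeta(\lambda)\ge\frac12(\Lambda/\lambda)^p$ for all $\lambda\ge\lambda_m$, where $\lambda_m$ depends only on $m$.*

*Proof.* The density of $V_1$ is proportional to $(1-s^2)^{p-1}$. Write $\mathbb E_\lambda$ for the law tilted by $e^{\lambda V_1}$. Integration by parts gives

$$0\le2p\,b(\lambda)=\lambda\,\mathbb E_\lambda[1-V_1^2]\le2\lambda(1-b(\lambda)).$$

This bounds $b$. The consequences follow by integrating $(\log\mathbb Ee^{\lambda V_1})'=b$ and $(\log\zeta)'=b-1\le-p/(p+\lambda)$.

For part 2, $\lambda^p\zeta(\lambda)/(d-k)$ equals a constant depending on $m$ times $\int_0^{2\lambda}e^{-s}\big(s(2-s/\lambda)\big)^{p-1}ds$. This integral increases to a finite positive limit. ∎

For a target $v=v_i$ with $i\in S$, define

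$$Z(\theta)=\sum_{j\ne i}e^{\langle\theta,v_j-v\rangle}=\frac1{\gamma_i(\theta)}-1,\qquad \psi(\theta)=|\theta|-\langle\theta,v\rangle.$$

The function $\psi$ measures misalignment with $v$. Since $\langle\theta',v_j-v\rangle\le\psi(\theta')$,

$$Z(\theta+\theta')\le e^{\psi(\theta')}Z(\theta).\qquad\text{Also, }\ \psi(rv+w)\le\frac{|w|^2}{2r}\ \text{ for }r>0,\ w\perp v.\tag{4}$$

**Lemma 11 (Concentration of the Softmax Denominator).** *There is $B=B(k,\delta)\ge1$ such that the following event $\mathcal E$ has probability at least $1-\delta$. For each target $v=v_i$:*

- **(E1)** *$|\langle v_i,v_l\rangle|\le B/\sqrt m$ for all $l\in S\setminus\{i\}$.*
- **(E2)** *$Z(\lambda v)\le B\zeta(\lambda)$ for all $\lambda>0$.*
- **(E3)** *$Z(\theta)\ge e^{\psi(\theta)-6}\zeta(|\theta|)$ whenever $\theta=rv+w$ with $w\perp v$, $1\le r\le1.4\Lambda$ and $|w|^2\le mr/16$.*
- **(E4)** *$|v_j-v|^2\ge1/\Lambda$ for all $j\ne i$.*

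*Proof.* By Chebyshev's inequality, (E1) fails with probability at most $\delta/3$ when $B$ is large. Condition on the relevant embeddings. Let $Z^\circ$ be the part of $Z$ indexed by $j\notin S$. Its mean is $\bar Z(\theta)=e^{\psi(\theta)}\zeta(|\theta|)$. Both $Z^\circ$ and $\bar Z$ satisfy (4).

**Upper bound.** Daniels (1945) proved that the empirical distribution function $\hat H$ of an i.i.d. sample from a continuous $H$ satisfies $\mathbb P(\sup\hat H/H>s)=1/s$ for $s\ge1$. Apply this to the values $1-\langle v,v_j\rangle$ for $j\notin S$, with $s=3k/\delta$. Since

$$Z^\circ(\lambda v)=(d-k)\int_0^\infty\lambda e^{-\lambda u}\hat H(u)\,du,$$

we get $Z^\circ(\lambda v)\le(3k/\delta)\zeta(\lambda)$ for all $\lambda$ and all targets, except with probability $\delta/3$. By (E1), the relevant positions add at most $ke^{-\lambda/2}$. For large $d$ this is at most $(d-k)\mathbb P(V_1\ge\frac12)e^{-\lambda/2}\le\zeta(\lambda)$. This proves (E2).

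Taking $\lambda=2\Lambda$ in (E2) gives $e^{-\Lambda|v_j-v|^2}\le B2^{-p}\le1/e$, which is (E4).

**Lower bound on a net.** For independent nonnegative variables $X_j$, Maurer (2003) proved

$$\mathbb P\Big(\sum_jX_j\le\sum_j\mathbb EX_j-s\Big)\le\exp\Big(-\frac{s^2}{2\sum_j\mathbb EX_j^2}\Big).$$

Hence $Z^\circ(\theta')\ge\bar Z(\theta')/2$ fails with probability at most $e^{-N/8}$, where $N=\zeta(|\theta'|)^2/\zeta(2|\theta'|)$.

For each level $r'=(1+1/m)^j\le1.45\Lambda$ with $j\ge0$, take a $\sqrt{r'/(2m)}$-net of the ball of radius $\sqrt{mr'}$ in $v^\perp$. This gives at most $(Cm)^m$ points $\theta'=r'v+w'$ per level.

The levels $r'\le\max(\lambda_m,50m)$ contain at most $C_m$ points, each with $N\ge c_md$. On the other levels, $|\theta'|\le r'+m/2\le1.01r'$. Number them $s=0,1,\dots$ from the top. Lemma 10 gives

$$N\ge\tfrac14(2\Lambda/|\theta'|)^p\ge\tfrac14(4/3)^p(1+s/3).$$

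The total failure probability for each target is therefore at most

$$C_me^{-c_md}+(Cm)^m\sum_{s\ge0}\exp\big(-(4/3)^p(1+s/3)/32\big)=o(1).$$

**Extension from the net.** Given $\theta$ as in (E3), choose a net point $\theta'$ with $r(1+1/m)\le r'\le r(1+1/m)^2$ and $|w'-w|^2\le r/m$. Then $\psi(\theta'-\theta)\le1/2$.

Let $\theta''=(1+4/m)\theta$. The component of $\theta''-\theta'$ along $v$ is at least $r/m$, and its orthogonal component has norm at most $2\sqrt{r/m}$. Thus $\psi(\theta''-\theta')\le2$. Lemma 10(2) also gives $\bar Z(\theta'')\ge(1+4/m)^{-p}\bar Z(\theta)\ge e^{-2}\bar Z(\theta)$. By (4),

$$Z(\theta)\ge e^{-1/2}Z^\circ(\theta')\ge\tfrac12e^{-1/2}\bar Z(\theta')\ge\tfrac12e^{-5/2}\bar Z(\theta'')\ge e^{-6}\bar Z(\theta).\qquad∎$$

## Appendix B. Complete Proof of Lemma 6

**Reduction to a flow.** Let $R=m^{1/4}$. By Lemma 10(1) and the uniform law of large numbers on a compact set, with probability $1-o(1)$ all $|\theta|\le4R$ satisfy

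$$\tfrac12\le\frac1d\sum_je^{\langle\theta,v_j\rangle}\le2,\qquad|\mu(\theta)|\le Cm^{-3/4}.$$

Assume this event and $\mathcal E$. Whenever all $|\theta_h|\le2R$, we have $\sum_j\gamma_{hj}^2\le8/d$ and $\gamma_{hj}\le C_m/d$. Lemma 9 and the AM–GM inequality then give

$$Q\le Cd^{-k},\qquad|\mu_h|,|\nu_h|\le Cm^{-3/4},\qquad F\ge(2d)^{-k}\exp\Big(\tfrac1k\Big\langle\sum_h\theta_h,\sum_{i\in S}v_i\Big\rangle\Big).\tag{5}$$

Define the clock $\tau_t=\sum_{s<t}2\eta F(\Theta^{(s)})$. Let $\bar\Theta(\tau)$ be the piecewise linear path that starts at $\Theta^{(0)}$ and has derivative $D(\Theta^{(t)})$ on $[\tau_t,\tau_{t+1})$. By (2), $M_t=\Theta^{(t)}-\bar\Theta(\tau_t)$ is a martingale. Let $T_1$ be the first step at which $\tau_t\ge R$ or $|M_t|>1/m$.

We claim that every $t<T_1$ satisfies

$$|\theta_h|\le2R,\qquad F\ge cd^{-k},\qquad|D-a|\le Cm^{-3/4}.$$

Suppose this holds before step $t$. Then $\Theta^{(t)}$ differs from $\Theta^{(0)}+\sum_{s<t}(\tau_{s+1}-\tau_s)\,a(\Theta^{(s)})$ by at most $CRm^{-3/4}+1/m\le1$. Hence $|\theta_h|\le R+2$. Since $\sum_ha_h=\sum_{i\in S}v_i$, the inner product in (5) is at least $-2k^2$. So $F\ge cd^{-k}$ and $\rho\le C$. Equations (2) and (5) complete the induction.

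It follows that $T_1\le C_md^k/\eta$. Lemma 9(2) and $Q\le CF$ give $\mathbb E|M_{T_1}|^2\le C\eta R$. Thus, with probability $1-o(1)$, we have $|M_{T_1}|\le1/m$ and $\tau_{T_1}\ge R$. The map $a$ is $C$-Lipschitz, because its Jacobian is the covariance of a bounded vector. On this event, for almost all $\tau\in[0,R]$,

$$|\bar\Theta'-a(\bar\Theta)|\le Cm^{-3/4},\qquad\text{and}\qquad|\Theta^{(T_1)}-\bar\Theta(R)|\le2/m.\tag{6}$$

Let $z_{hi}=\langle\bar\theta_h,v_i\rangle$ for $h,i\in[k]$, let $\Pi=I-\mathbf 1\mathbf 1^\top/k$, and let $u=\Pi z\Pi$. The matrix $u$ lies in the space $\mathcal U$ of matrices with zero row and column sums. If $E_\pi$ is the permutation matrix of $\pi$, then $\omega_\pi\propto e^{\langle u,E_\pi\rangle}$. Define

$$P(u)=\sum_\pi\omega_\pi E_\pi,\qquad X(u)=P(u)-\mathbf 1\mathbf 1^\top/k\in\mathcal U.$$

By (6), $z'=P(u)\Gamma+O(m^{-3/4})$, where $\Gamma$ is the Gram matrix of the relevant embeddings. Using (E1) and $\Pi P=X=X\Pi$, we obtain

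$$u'=X(u)+O\big(m^{-1/2}|X(u)|+m^{-3/4}\big).\tag{7}$$

The field $X$ is bounded, analytic and Lipschitz, and it depends only on $k$. Its Jacobian on $\mathcal U$ is the covariance of $E_\pi$ under $\omega$.

**A dominant permutation stays dominant.** Let $\Omega=\{u:\max_\pi\omega_\pi>3/4\}$, and suppose $\omega_\pi>3/4$. Any $\pi'\ne\pi$ differs from $\pi$ in at least two rows. In each such row, $P_{h\pi(h)}-P_{h\pi'(h)}>1/2$. Along (7), and also along the exact flow $u'=X(u)$,

$$\frac{d}{d\tau}\log\frac{\omega_\pi}{\omega_{\pi'}}=\langle P,E_\pi-E_{\pi'}\rangle+o(1)\ge\frac12.\tag{8}$$

So $\Omega$ is forward invariant, and $1-\omega_\pi\le e^{-s/2}$ at time $s$ after entering it.

**Almost every exact trajectory enters $\Omega$.** Let $\pi,\pi'$ be independent with law $\omega$. Outside $\Omega$,

$$\operatorname{div}X=\tfrac12\mathbb E|E_\pi-E_{\pi'}|^2\ge2\,\mathbb P(\pi\ne\pi')\ge\tfrac12.$$

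Consider the points of a fixed ball whose trajectories never enter $\Omega$. By Liouville's formula, flowing for time $\tau$ multiplies their volume by at least $e^{\tau/2}$. Their image lies in a ball of radius $O(1+\tau)$, since $X$ is bounded. Their volume must therefore be zero.

**Amplification of the initialization.** As $m\to\infty$, the matrix $\xi_m=\sqrt m\,u(0)$ converges in law to a nondegenerate Gaussian on $\mathcal U$. This holds for both initializations in Section 2.2.

We have $X(0)=0$. For a uniform permutation and $u\in\mathcal U$, direct expansion gives $\operatorname{Var}\langle u,E_\pi\rangle=|u|^2/(k-1)$. So the Jacobian of $X$ at zero is $I/(k-1)$.

Poincaré's linearization theorem applies to any analytic field that vanishes at zero and has a positive scalar Jacobian there (Arnold, 1988, Chapter 5). It gives an analytic local diffeomorphism $H$ such that

$$H(u)=u+O(|u|^2),\qquad H'(u)X(u)=\frac{H(u)}{k-1}.$$

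Choose an open centered ball $\mathcal B$ of Gaussian measure above $1-\delta$. Choose $b>0$ so that the closure of $2b\mathcal B$ lies in the range of $H$. Let $\mathcal O_s$ be the set of $\xi\in\mathcal B$ whose exact trajectory from $H^{-1}(b\xi)$ is in $\Omega$ at time $s$. These sets are open, increase with $s$, and cover almost all of $\mathcal B$.

Hence there are $s_*$ and a compact set $\mathcal K\subset\mathcal O_{s_*}$ whose interior has Gaussian measure above $1-2\delta$. These choices depend only on $k$ and $\delta$. For large $m$, $\mathbb P(\xi_m\in\mathcal K)\ge1-3\delta$.

On that event, let $\tau_*=(k-1)\log(b\sqrt m)$ and $\tilde u(\tau)=\sqrt m\,e^{-\tau/(k-1)}H(u(\tau))$. Then $\tilde u(0)=\xi_m+O(m^{-1/2})$. While $H(u)\in2b\mathcal B$, equation (7) gives

$$|\tilde u'|\le Cm^{-1/2}|\tilde u|+Cm^{-1/4}e^{-\tau/(k-1)}.$$

Grönwall's inequality yields $\tilde u=\xi_m+o(1)$ up to time $\tau_*$, which also keeps $H(u)$ inside $2b\mathcal B$. Thus $u(\tau_*)=H^{-1}(b\xi_m)+o(1)$. Compactness of $\mathcal K$ and Grönwall's inequality over the fixed time $s_*$ then give $u(\tau_*+s_*)\in\Omega$.

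Since $\tau_*+s_*=O(\log m)$, inequality (8) implies $\int_0^R|a_h(\bar\Theta)-v_{\pi(h)}|\,d\tau\le C\log m$ for the dominant permutation $\pi$. Integrating (6) proves the lemma. The total failure probability is at most $4\delta+o(1)$. ∎

## Appendix C. Complete Proof of Lemma 7

Write $Z_h,\psi_h$ for the functions associated with the target $v_h$, and let $r_h=\langle\theta_h,v_h\rangle$. Set $K=6+\log(2B)$. We stop the iterates when they leave the region

$$\mathcal T=\big\{Y\ge\varepsilon_0,\ \text{ and }\ m^{1/5}\le r_h\le1.3\Lambda,\ \psi_h(\theta_h)\le K+1\ \text{ for all }h\big\}.$$

Initially $r_h=(1+o(1))m^{1/4}$ and $\psi_h=o(1)$. We show that, with high probability, the iterates leave $\mathcal T$ in time and do so through the condition on $Y$.

### C.1 Estimates inside the Region

Fix $\Theta\in\mathcal T$ and a head $h$, and drop the index $h$. Write $\theta=rv+w$ with $w\perp v$. Let $\lambda=|\theta|$ and $\chi=\min(1,\zeta(\lambda))$. Then

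$$r=(1-o(1))\lambda,\qquad\lambda\le1.4\Lambda,\qquad|w|^2=\psi\cdot(2r+\psi)\le Cr,\qquad\chi\ge c_m.$$

**Denominators.** Let $w'\perp v$ with $|w'|\le2|w|$, and let $r'>0.01\lambda$. Applying (4) with $\theta'=0.01\lambda v+w'$, followed by (E2), gives $Z(r'v+w')\le C\zeta(r'-0.01\lambda)$. Together with (E3) and Lemma 10(1), this yields

$$
\begin{gathered}
e^{-6}\zeta(\lambda)\le Z(\theta)\le Z(\theta-0.05\lambda v)\le C\zeta(0.9\lambda),\\
Z(2\theta),\ Z(\theta+\lambda v)\le C\zeta(1.5\lambda)=o(1)\,Z(\theta).
\end{gathered}\tag{9}
$$

**Competing permutations.** For distinct $l,i\in S$, (E1) gives

$$\langle\theta_l,v_i-v_l\rangle\le-r_l(1-B/\sqrt m)+C\sqrt{r_l}\le-r_l/2.$$

So every permutation that moves $h$ has weight at most $e^{-r/2}$, and

$$\lambda|a_h-v|\le C\lambda e^{-r/2}=o(1)\chi.\tag{10}$$

For the last step, if $\lambda\le\Lambda/2$, then $\chi=1$ and $r\ge m^{1/5}$. Otherwise $r$ tends to infinity with $d$, while $\chi\ge c_m$.

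**The ratio $\rho$.** Write $g_l=\gamma_{ll}(x_l+u_l)$. The linear form $u_l$ has nonnegative coefficients and $\|u_l\|^2=Z_l(2\theta_l)$. Expanding the product over $l$ and applying Lemma 9(1),

$$\sqrt Q\le\prod_l\gamma_{ll}\Big(1+\sqrt{\kappa Z_l(2\theta_l)}\Big).$$

We have $F\ge\prod_l\gamma_{ll}$, and (9) gives $\gamma_{ll}Z_l(2\theta_l)=o(1)$. Since $Y\ge\varepsilon_0$,

$$\rho\le\prod_l\gamma_{ll}+o(1)\le1-\frac{\varepsilon_0}{2k}.\tag{11}$$

**A convex decomposition.** Freeze the other heads, and define

$$A(\theta)=\log(1+Z(\theta)),\qquad q(\theta)=\log\frac{\big\|W_h\sum_je^{\langle\theta,v_j-v\rangle}x_j\big\|}{\|W_h\|}.$$

Both $A$ and $2q$ are logarithms of nonnegative combinations of exponentials, so they are convex. Both are nonincreasing in the direction $v$. Their gradients are $\nabla A=\mu_h-v$ and $\nabla q=\nu_h-v$. Hence (2) becomes

$$D_h=(a_h-v)-(1-\rho)\nabla A-\rho\nabla q.\tag{12}$$

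Lemma 9(1) and the triangle inequality give, at every argument $\theta$,

$$\tfrac12A(2\theta)\le q(\theta)\le\tfrac12A(2\theta)+\tfrac12\log\kappa,\qquad0\le q(\theta)\le\min\Big(A(\theta),\sqrt{\kappa Z(2\theta)}\Big).\tag{13}$$

We also use the elementary bound

$$A(\theta)-A(\theta')\ge\tfrac14\min(1,Z(\theta))\quad\text{whenever }Z(\theta')\le Z(\theta)/2.\tag{14}$$

**Drift along the target.** Convexity gives $-\langle v,\nabla A(\theta)\rangle\ge(A(\theta)-A(\theta+\lambda v))/\lambda$. Also $-\langle v,\nabla q\rangle\ge0$. By (9)–(12) and (14),

$$\langle v,D_h\rangle\ge c\min(1,Z(\theta))/\lambda\ge c_m/r.\tag{15}$$

For an upper bound, convexity and $0\le q\le A\le Z$ show that $-\langle v,\nabla A\rangle$ and $-\langle v,\nabla q\rangle$ are both at most $Z(\theta-0.05\lambda v)/(0.05\lambda)$. Since $\langle v,a_h-v\rangle\le0$,

$$\langle v,D_h\rangle\le C\,1.08^{-p}/\Lambda=o(1)/\Lambda\qquad\text{if }r\ge1.2\Lambda.\tag{16}$$

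**Drift of the misalignment.** Suppose $\psi(\theta)\ge K$. Since $\lambda\nabla\psi=\theta-\lambda v$, convexity and (12) give

$$\lambda\langle\nabla\psi,D_h\rangle\le(1-\rho)\big(A(\lambda v)-A(\theta)\big)+\rho\big(q(\lambda v)-q(\theta)\big)+2\lambda|a_h-v|.$$

By (E2) and (E3), $Z(\theta)\ge2B\zeta(\lambda)\ge2Z(\lambda v)$. So the first term is at most $-c\chi$, by (11) and (14). The third term is $o(1)\chi$ by (10). The second term is also at most $o(1)\chi$, as the following two cases show.

- If $\lambda\le0.7\Lambda$, then $\zeta(\lambda)\ge\frac12\,0.7^{-p}$. Hence $\chi=1$ and $\gamma_{hh}=o(1)$, and (11) gives $\rho=o(1)$. Property (E3) applies at $2\theta$ and gives $Z(2\theta)\ge Z(2\lambda v)$. By (13), $q(\lambda v)-q(\theta)\le\frac12\log\kappa$.
- If $b=\lambda/\Lambda\in[0.7,1.4]$, then (13) and (E2) give $q(\lambda v)-q(\theta)\le C(2b)^{-p/2}$. Also $\chi\ge\frac12\min(1,b^{-p})$. The ratio of these two bounds is at most $C\,1.4^{-p/2}=o(1)$.

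Therefore

$$\langle\nabla\psi,D_h\rangle\le-c_m/\lambda\qquad\text{if }\psi\ge K.\tag{17}$$

### C.2 Exit from the Region

Let $\mathrm d\theta$ be one update of $\theta$, and use the same notation for other increments. Inside $\mathcal T$, equations (2) and (11) and Lemma 9(2) give, conditionally on the past,

$$\mathbb E\,\mathrm d\theta=2\eta FD_h,\qquad\mathbb E|\mathrm d\theta|^2\le C\eta^2F,\qquad|\mathrm d\theta|\le C\eta.$$

**Exit time and the lower boundary.** By (9) and Lemma 10(2), each head satisfies $1/\gamma_{ll}\le C_m(\Lambda/r_l)^p\le C_md/r_l^3$. Thus $F\ge c_mr^3d^{-k}$. Taylor's formula and (15) give

$$\mathbb E\,\mathrm d(1/r)\le-\frac{c_m\eta F}{r^3}+\frac{C\eta^2F}{r^3}\le-c_m\eta d^{-k}.$$

So the stopped process $1/r$ is a nonnegative supermartingale, and the expected exit time is at most $C_md^k/\eta$. By Markov's inequality, the exit occurs by some deterministic $T\le C_md^k/\eta$, except with probability $\delta/2$. By the maximal inequality for nonnegative supermartingales, the probability of exiting with $r<m^{1/5}$ is at most $2m^{-1/20}=o(1)$.

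**The misalignment boundary.** We have

$$0\le\mathrm d\psi-\langle\nabla\psi,\mathrm d\theta\rangle\le\frac{|\mathrm d\theta|^2}{2\lambda},\qquad|\nabla\psi|^2=\frac{2\psi}\lambda.$$

When $\psi\ge K$, these bounds and (17) imply

$$\mathbb E\,\mathrm d\psi\le-c_m\eta F/\lambda,\qquad\mathbb E(\mathrm d\psi)^2\le C\eta^2F/\lambda,\qquad|\mathrm d\psi|\le C\eta.$$

Take $\alpha=c_m'/\eta$ with $c_m'$ sufficiently small. Since $e^s\le1+s+s^2$ for $|s|\le1$, we get $\mathbb Ee^{\alpha\,\mathrm d\psi}\le1$. When $\psi<K$, the next value of $\psi$ is at most $K+1/2$.

So each step increases the expectation of the stopped process $e^{\alpha\psi}$ by at most $e^{\alpha(K+1/2)}$. The probability of exiting with $\psi>K+1$ by time $T$ is at most $(T+1)e^{-\alpha/2}$. This is $o(1)$ if the constant in $\eta\le c_m/\log d$ is small enough.

**The upper boundary.** Inside $\mathcal T$, some head has $Z_l\ge\varepsilon_0/k$. By the first inequality in (15), $\mathbb E\sum_l\mathrm dr_l\ge c\eta F/\Lambda$. The stopped sum $\sum_lr_l$ is at most $2k\Lambda$. Summing over the steps before the exit, we obtain

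$$\mathbb E\sum_t\eta F(\Theta^{(t)})\le C\Lambda^2,$$

where $C$ does not depend on $m$.

By (16), the expected increment of $(r-1.2\Lambda)_+^2$ is at most $o(1)\eta F+C\eta^2F=o(1)\eta F$. This process starts at zero, so its expectation at the exit is $o(1)\Lambda^2$. The probability of exiting with $r>1.3\Lambda$ is therefore $o(1)$.

A union bound over the heads shows that the iterates reach $Y<\varepsilon_0$ by time $T$ with probability at least $1-\delta/2-o(1)$. ∎

## Appendix D. Complete Proof of Lemma 8

Let $Y_0=1/(20k)$ and $U=\sum_{h,j}\gamma_{hj}|v_j-v_h|^2$. By (E4), $U\ge Y/\Lambda$.

We have $\prod_h\gamma_{hh}\le1-Y+Y^2/2$. Every permutation other than the identity requires two heads to miss their targets, which has probability at most $Y^2/2$. Hence $Y-Y^2\le1-F\le Y$. For $Y\le1/2$, (1) then gives

$$Y^2/4\le\mathcal L\le4Y^2,\qquad F-Q=1-F-\mathcal L\ge Y-5Y^2.\tag{18}$$

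**Lower bound on the gradient.** Suppose $Y\le Y_0$. Let $\mathbf v=(v_1,\dots,v_k)$ and $P_{hi}=\sum_{\pi:\pi(h)=i}\omega_\pi$. We have

$$FD_h=F(a_h-v_h)+(F-Q)(v_h-\mu_h)+Q(v_h-\nu_h).$$

Since $2\langle v_h,v_h-v_j\rangle=|v_h-v_j|^2$, equation (2) gives

$$\langle\mathbf v,-\nabla\mathcal L\rangle\ge(F-Q)U-\sum_h\sum_{i\in S\setminus\{h\}}FP_{hi}|v_i-v_h|^2.$$

Let $s_h=\sum_{i\in S\setminus\{h\}}\gamma_{hi}$ and $s=\sum_hs_h\le Y$. If $J$ is a permutation with $J_h=i\ne h$, then $J_i\in S\setminus\{i\}$. Thus $FP_{hi}\le\gamma_{hi}s_i$, and

$$\sum_h\sum_{i\in S\setminus\{h\}}FP_{hi}\le\sum_hs_h(s-s_h)\le(1-1/k)s^2.$$

By (E1), distinct relevant embeddings have squared distance $2+o(1)$. In particular, $U\ge(2-o(1))s$. So the subtracted term is at most $(1-\frac1{2k})YU$. By (18), $F-Q\ge(1-\frac1{4k})Y$. We conclude that

$$|\nabla\mathcal L|\ge cYU.\tag{19}$$

**Noise and curvature.** Let $\mathbf w=(v_{J_h}-\mu_h)_h$ and $\phi=-\prod_hx_{J_h}$. At every $\Theta$, we have $\mathbb E_J|\mathbf w|^2\le U$ and

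$$\nabla f=\mathbb E_J[\phi\,\mathbf w],\qquad\nabla^2f=\mathbb E_J[(\phi-f)\mathbf w\mathbf w^\top].$$

Thus $|G|\le4Y\sqrt U$, and $\nabla^2\mathcal L$ has operator norm at most $10U$. Along one step, each attention weight changes by a factor of at most $e^{C\eta}\le2$. The same therefore holds for $U$ and $Y$. Taylor's formula and (19) give, while $Y\le Y_0$,

$$\mathbb E\,\mathrm d\mathcal L\le-c\eta Y^2U^2+C\eta^2Y^2U^2\le-c\eta\,\mathcal L^2/\Lambda^2.\tag{20}$$

**Convergence.** Initially $\mathcal L\le4\varepsilon_0^2$. At the first step with $Y>Y_0$, we have $Y\le2Y_0$, and so $\mathcal L\ge Y_0^2/4$. By (20) and the maximal inequality, such a step occurs with probability at most $16\varepsilon_0^2/Y_0^2=\delta$.

Let $L_t$ equal the loss before that step and zero from then on. It is a nonnegative supermartingale. By (20) and Jensen's inequality,

$$\mathbb EL_{t+1}\le\mathbb EL_t-c\eta\Lambda^{-2}(\mathbb EL_t)^2,\qquad\text{so}\qquad\mathbb EL_t\le\frac{C\Lambda^2}{\eta t}.$$

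Hence $L_t\to0$ almost surely. Apply the maximal inequality from time $\lceil d^k/\eta\rceil$. Except with probability $\delta$, all values from that time on are at most $C\Lambda^2d^{-k}\le C_md^{-k+4/(m-1)}$. Finally, (18) gives $Y\to0$ on the event that $Y$ never exceeds $Y_0$. ∎

## Appendix E. Complete Proof of Theorem 3

Constants here depend only on $\varepsilon$. We may assume that $m$ is large, since otherwise the probability bound is vacuous.

**The update.** Initially all attention weights lie in $[e^{-2}/d,e^2/d]$. So $F\asymp d^{-2}$, and $\rho\le C$ by Lemma 9(1). With $s=2\eta F$, the update is

$$\theta_h^{(1)}=\theta_h^{(0)}+s(a_h+e_h),\qquad e_h=-(1-\rho)\mu_h-\rho\nu_h-\frac{G_h-\nabla_{\theta_h}\mathcal L}{2F}.$$

For fixed $|\theta|\le2$, we have $|\mu(\theta)|\le e^2\,|d^{-1}\sum_je^{\langle\theta,v_j\rangle}v_j|$. This average has mean of norm at most $C/m$, by Lemma 10(1), and variance at most $C/d$. The initial queries are independent of the embeddings, so Lemma 9(2) and (3) give

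$$\mathbb E|e_h|^2\le C(m^{-2}+d^{-1}+d^2/n)\le Cm^{-2}.$$

Let $\beta=\langle\theta_1^{(0)}-\theta_2^{(0)},v_1-v_2\rangle$. With probability at least $1-Cm^{-1/4}$,

$$|e_1|,|e_2|\le m^{-3/4}/20,\qquad|\langle v_1,v_2\rangle|\le m^{-1/4},\qquad m^{-3/4}\le|\beta|\le m^{-1/4}.$$

The upper bounds follow from second moments. For the lower bound, $|\theta_1^{(0)}-\theta_2^{(0)}|\ge1$ except with probability $O(1/m)$. Given such queries and $v_2$, the density of $\beta$ is at most $C\sqrt m$.

Relabel the two targets so that $\beta>0$. The definition of $a_h$ gives

$$a_{1,2}=\tfrac12(v_1+v_2)\pm\tfrac12\tanh(\beta/2)(v_1-v_2).$$

Put $b_h=a_h+e_h$ and $u=(v_1+v_2)/|v_1+v_2|$. For $h,i\in\{1,2\}$,

$$b_h=\frac u{\sqrt2}+O(m^{-1/4}),\qquad\langle u,v_i\rangle=\frac1{\sqrt2}+O(m^{-1/4}),\qquad\langle b_h,v_h-v_{3-h}\rangle\ge cm^{-3/4}.\tag{21}$$

The irrelevant embeddings are independent of $u$. For fixed $z\in(0,1)$, the density of $V_1$ gives $\mathbb P(V_1\ge z)=(1-z^2)^{m/2+o(m)}$.

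**Above the threshold.** Choose $z<1/\sqrt2$ with $(1-z^2)^{(2+\varepsilon)/2}<1/2$. Since $d\le2^{m/(2+\varepsilon)}$, all $j\notin S$ have $\langle u,v_j\rangle<z$, except with probability $e^{-cm}$. By (21), $\langle b_h,v_h-v_j\rangle\ge c$ for these $j$. Initial logits differ by at most $2$, so

$$1-\gamma^{(1)}_{hh}\le e^2\big(e^{-csm^{-3/4}}+de^{-cs}\big)\le Ce^{-csm^{-3/4}}.$$

Here we used $s\ge cm^{3/2}$ and $\log d\le m$. Part 1 follows from $\ell(x)\le4Y^2$ and $s\asymp\eta/d^2$.

**Below the threshold.** Choose $z>1/\sqrt2$ with $(1-z^2)^{(2-\varepsilon)/2}>1/2$. Then $\mathbb P(V_1\ge z)\ge d^{-1+c}$. By Chebyshev's inequality, at least $d^c/4$ irrelevant positions satisfy $\langle u,v_j\rangle\ge z$, except with probability $Cd^{-c}\le Cm^{-1/4}$.

By (21), each of them has $\langle b_h,v_j\rangle\ge\langle b_h,v_i\rangle$ for all $h,i\in\{1,2\}$. Hence $\gamma_{hi}^{(1)}\le4e^2d^{-c}$ for every $s\ge0$. Part 2 follows from $\mathcal L\ge1-2F$. ∎

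## Appendix F. Complete Proof of Theorem 4

**A trace inequality.** Let $\Psi=\log F$. Draw $\pi\sim\omega$ independently of $J$, and put $\mathbf v_\pi=(v_{\pi(h)})_h$ and $\mathbf v_J=(v_{J_h})_h$. Both vectors have norm $\sqrt k$. Their means are $a$ and $\boldsymbol\mu=(\mu_h)_h$. Since $\Psi$ is a difference of two log-partition functions,

$$\nabla\Psi=a-\boldsymbol\mu,\qquad\nabla^2\Psi=\operatorname{Cov}(\mathbf v_\pi)-\operatorname{Cov}(\mathbf v_J).$$

The two covariances have traces $t_1=k-|a|^2$ and $t_2=k-|\boldsymbol\mu|^2$. Thus $|t_1-t_2|\le2\sqrt k\,|\nabla\Psi|$, and also $|\nabla\Psi|\le2\sqrt k$. If $J$ is not a permutation of $S$, it differs from $\pi$. Therefore

$$t_1+t_2+|\nabla\Psi|^2=\mathbb E|\mathbf v_\pi-\mathbf v_J|^2\ge\Delta^2(1-F).$$

The sum $\sum_hv_{\pi(h)}$ is constant, so the first covariance is supported on $\mathcal C$. The second is block diagonal, so its trace on $\mathcal C$ is $(1-1/k)t_2$. Hence, at every $\Theta$,

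$$\operatorname{tr}_{\mathcal C}\nabla^2\Psi=\frac{t_1+t_2}{2k}+\Big(1-\frac1{2k}\Big)(t_1-t_2)\ge\frac{\Delta^2(1-F)}{2k}-3\sqrt k\,|\nabla\Psi|.\tag{22}$$

In particular, every critical point of the hinge risk is a strict saddle.

**One step.** Let $\Phi=1/F=e^{-\Psi}$. By (22),

$$\operatorname{tr}_{\mathcal C}\nabla^2\Phi\le\Phi\Big(-\frac{\Delta^2(1-F)}{2k}+5\sqrt k\,|\nabla\Psi|\Big).$$

Below, $M$ denotes a bound of the form $(2km)^{O(1)}$ that may change between lines. Derivatives of $\Psi$ are differences of cumulants of vectors of norm $\sqrt k$. So the derivatives of $\Phi$ of order at most three have operator norm at most $M\Phi$. For $C$ large enough, $\Phi$ changes by a factor of at most two along a step.

The stochastic gradient in (3) has mean $F\nabla\Psi$ and norm at most $2\sqrt k$. The noise is independent of it, has mean zero, and has covariance equal to the projection onto $\mathcal C$. Taylor's formula gives

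$$\frac{\mathbb E\,\mathrm d\Phi}\Phi\le-\eta F|\nabla\Psi|^2-\frac{\sigma^2\Delta^2(1-F)}{4k}+\frac52\sigma^2\sqrt k\,|\nabla\Psi|+M(\eta^2+\sigma^3).$$

The two terms containing $|\nabla\Psi|$ sum to at most $2k\sigma^4/(\eta F)$. Substitute $\eta=\beta^8$ and $\sigma=\beta^6$, and use $\Phi(1-F)=\Phi-1$. Whenever $F\ge\beta$,

$$\mathbb E\,\mathrm d\Phi\le-\frac{\beta^{12}\Delta^2}{4k}(\Phi-1)+M\beta^{14}.\tag{23}$$

**Iteration.** Let $T=\lceil\beta^{-13}\rceil$, and stop the process if $F<\beta$. Initially $\Phi=d^k/k!$. By (23), the stopped process has expectation at most $d^k+2M\beta$ at time $T$. By Markov's inequality, it has stopped with probability at most $\beta(d^k+2M\beta)\le\delta/2$.

Iterating (23) also gives

$$\mathbb E\big[(\Phi_T-1)\mathbf 1\{\text{not stopped}\}\big]\le d^ke^{-\Delta^2/(4k\beta)}+2M\beta\le\frac{4k\beta d^k}{\Delta^2}+2M\beta\le\frac{\varepsilon\delta}4.$$

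By Markov's inequality again, with probability at least $1-\delta$ the final iterate has $1-F\le\Phi-1\le\varepsilon/2$. The theorem follows from (1). ∎

## Appendix G. Related Work

**Parameter-Efficient Parity Learning.** The closest work is Han and Ghoshdastidar (2025). We take from it the model, the spherical embeddings, and the distinction between specialization and dominance. An earlier version of that preprint, titled *Attention Learning is Needed to Efficiently Learn Parity Function*, announced a bound of $O(k)$ parameters. The current version does not retain that claim and leaves $k>2$ open. We do not use the earlier version.

**Learning Dynamics of Transformers.** Wang et al. (2024) analyze sparse token selection with nearly orthogonal positional encodings. Kim and Suzuki (2025), Wen et al. (2025) and Tsilivis et al. (2026) prove that Transformers learn parity with chain-of-thought supervision. Our learner sees only the final label. Sagitova et al. (2026) study head specialization in a high-dimensional single-location model.

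**Low-Dimensional Embeddings.** It is known that attention can represent position selection in a dimension independent of the input length, using circular embeddings (Liu et al., 2023) or cyclic polytopes (Sanford et al., 2023). Our results show that training finds such a selection from parity labels.

**Proof Techniques.** The comparison of an iterate with a multiple of a separating direction, used in Appendix C, is familiar from logistic regression (Ji and Telgarsky, 2018). The use of injected noise to leave strict saddles follows Ge et al. (2015). Here the trace inequality (22) turns that idea into a drift bound for a single step.
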